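# A DIRECT PROOF OF THE SUM RULE FOR THE LIMITING FRÉCHET ε-SUBDIFFERENTIAL

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Asplund spaces, Fréchet ε-subdifferential, sum rule, sublinear function, infimal convolution, Ekeland's variational principle.

## 1. INTRODUCTION

Subgradients of a nonconvex function are easier to produce when an error proportional to the increment is tolerated. Ekeland and Lebourg [1] used such approximate supports in perturbed optimization. Kruger and Mordukhovich [2] built a subdifferential from sequential limits in which the tolerance tends to zero, and Mordukhovich and Shao [3] developed its calculus in Asplund spaces. Jofré, Luc and Théra [4] kept the tolerance fixed and obtained the limiting Fréchet ε-subdifferential $\hat\partial_\varepsilon$. Their main theorem ([4], Theorem 2.17), on which their marginal function formula and their chain rule in Asplund spaces depend, is the inclusion

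$$\hat\partial_\varepsilon(f+g)(x)\subset\hat\partial_\varepsilon f(x)+\hat\partial_\varepsilon g(x).\tag{1.1}$$

Here the space is Asplund, $\varepsilon>0$, and $f,g$ are lower semicontinuous and finite at $x$, one of them being locally Lipschitz.

The argument in [4] rests on Fabian's fuzzy sum rule [5, 6]. So does the alternative route through the sum rule of [3] and Proposition 2.9 of [4]. The difficulty lies in that fuzzy rule, whose standard proof has four steps. One shows that separable subspaces of an Asplund space have separable duals, gives them Fréchet smooth norms, applies a variational principle such as that of Borwein and Preiss [7], and returns to the whole space by a separable reduction going back to Fabian and Zhivkov [8]. Cúth and Fabian [9] considerably simplified the last step, at the price of a structure theorem for Asplund spaces.

We prove (1.1) without any of this machinery, using only the definition of an Asplund space and Ekeland's principle. Since one summand is Lipschitz, a suitable infimal convolution $h$ is Lipschitz too. The largest slope of $h$ in each direction defines a sublinear function. One derivative of this function gives an approximate affine minorant of $h$ on one small ball, and Ekeland's principle turns its slope into approximate subgradients of both summands.

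The ingredients have precedents. That a maximal slope in a direction of smoothness forces differentiability is an idea of Fitzpatrick [10]. Our Lemma 3.1 is a weak, one-sided form of the ε-differentiability lemma of Fabian and Preiss [11], which Fabian, Loewen and Wang [12] used in place of Preiss's differentiability theorem. The deduction of fuzzy sum rules from the existence of subgradients goes back to Fabian [5]. Our contribution is to observe that a Lipschitz auxiliary function and an estimate at a single scale are enough, so that separable reduction and renorming can be dropped. We know of no earlier proof of (1.1) along these lines.

Section 2 contains the notation and two classical lemmas. Section 3 proves (1.1) and then recovers, under the same hypotheses, the two results of [3] and [4] that make up the alternative route.

## 2. THE LIMITING FRÉCHET ε-SUBDIFFERENTIAL: NOTATION AND TWO LEMMAS

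Let $X\neq\{0\}$ be a real Banach space with dual $X^*$, and let $B$, $B^*$ be the closed unit balls. Functions take values in $\mathbb R\cup\{+\infty\}$. A property holds *around* $x$ if it holds on a neighbourhood of $x$. We write $x_n\xrightarrow{f}x$ when $x_n\to x$ and $f(x_n)\to f(x)$.

For $\varepsilon\ge0$ and $f(x)$ finite, the *Fréchet ε-subdifferential* is

$$\partial^F_\varepsilon f(x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{\|v\|\to0}\frac{f(x+v)-f(x)-\langle x^*,v\rangle}{\|v\|}\ge-\varepsilon\Big\}.$$

It is empty when $f(x)=+\infty$. The *limiting Fréchet ε-subdifferential* $\hat\partial_\varepsilon f(x)$ consists of the weak\* limits of sequences $x_n^*\in\partial^F_\varepsilon f(x_n)$ with $x_n\xrightarrow{f}x$. Replacing $\varepsilon$ by a sequence $\varepsilon_n\downarrow0$ gives the *Kruger–Mordukhovich subdifferential* $\partial^{\text{K-M}}f(x)$.

Three properties are immediate from the definition:

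(i) $\partial^F_\varepsilon(f+x^*)(x)=\partial^F_\varepsilon f(x)+x^*$ for $x^*\in X^*$;

(ii) $\partial^F_\varepsilon(f+\psi)(x)\subset\partial^F_{\varepsilon+c}f(x)$ if $\psi$ is $c$-Lipschitz;

(iii) $\partial^F_\varepsilon f(x)\subset(L+\varepsilon)B^*$ if $f$ is $L$-Lipschitz around $x$.

The space $X$ is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense $G_\delta$ set. We need only one point of differentiability, and only for continuous sublinear functions.

The one theorem we quote is Ekeland's principle [13]. Let $\varphi$ be lower semicontinuous and bounded below on a complete metric space, let $\sigma,\lambda>0$, and suppose $\varphi(a)\le\inf\varphi+\sigma<+\infty$. Then some point $b$ with $d(a,b)\le\lambda$ and $\varphi(b)\le\varphi(a)$ minimizes $\varphi+(\sigma/\lambda)\,d(\cdot,b)$.

**LEMMA 2.1.** Let $\eta,s>0$. Suppose $\varphi(a)$ is finite and that, on $a+sB$, the function $\varphi$ is lower semicontinuous and satisfies $\varphi\ge\varphi(a)-2\eta s$. Then there is $b\in a+sB$ with $\varphi(b)\le\varphi(a)$ and $0\in\partial^F_{3\eta}\varphi(b)$.

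*Proof.* Apply Ekeland's principle on $a+sB$ with $\sigma=2\eta s$ and $\lambda=2s/3$. The point $b$ is interior to the ball, so it is a local minimizer of $\varphi+3\eta\|\cdot-b\|$. ■

The next fact is classical (see [14, 15]), and we recall its short proof.

**LEMMA 2.2.** If $X$ is Asplund, every bounded sequence $\{x_n^*\}$ in $X^*$ has a weak\* convergent subsequence.

*Proof.* The continuous sublinear function $p(v):=\limsup_n\langle x_n^*,v\rangle$ has a derivative $x^*$ at some point $e$. Choose a subsequence with $\langle x^*_{n_k},e\rangle\to p(e)$. For $v\in X$ and $t>0$,

$$p(e)+t\limsup_k\langle x^*_{n_k},v\rangle\le p(e+tv).$$

Letting $t\downarrow0$ gives $\limsup_k\langle x^*_{n_k},v\rangle\le\langle x^*,v\rangle$. The same inequality for $-v$ shows that $\langle x^*_{n_k},v\rangle\to\langle x^*,v\rangle$. ■

## 3. THE SUM RULE

### 3.1. *An approximate affine minorant on one ball*

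**LEMMA 3.1.** Let $X$ be Asplund, let $U\subset X$ be an open ball, let $h:U\to\mathbb R$ be Lipschitz, and let $\eta>0$. There exist a ball $u+sB\subset U$, with $s>0$, and $u^*\in X^*$ such that

$$h(u+v)\ge h(u)+\langle u^*,v\rangle-\eta s\qquad\text{for all }v\in sB.\tag{3.1}$$

*Proof.* For $v\in X$ put

$$p(v):=\sup\Big\{\frac{h(u+tv)-h(u)}{t}\ \Big|\ t>0,\ u\in U,\ u+tv\in U\Big\}.$$

Then $p$ is positively homogeneous, $|p(v)|\le L\|v\|$ for a Lipschitz constant $L$ of $h$, and

$$h(a)-h(b)\le p(a-b)\qquad\text{for all }a,b\in U.\tag{3.2}$$

For any $r>0$, *the supremum is unchanged if we also require $u+trB\subset U$.* Indeed, cut the segment $[u,u+tv]$ into $N$ equal pieces. The quotient for the segment is the mean of the quotients for the pieces, so one piece has a quotient at least as large. The segment is at positive distance from $X\setminus U$, so this piece meets the requirement once $N$ is large.

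In computing $p(v+v')$ we may therefore assume $u+tv\in U$. Two applications of (3.2) then give $p(v+v')\le p(v)+p(v')$. Thus $p$ is sublinear and continuous, and it has a Fréchet derivative $u^*$ at some point $e$. Choose $r>0$ with

$$p(e-w)\le p(e)-\langle u^*,w\rangle+\eta r/2\qquad\text{for all }w\in rB.$$

Next choose $u$ and $t>0$ with $u+te\in U$, $u+trB\subset U$ and

$$h(u+te)-h(u)\ge t\big(p(e)-\eta r/2\big).$$

Set $s:=tr$. For $v\in sB$, (3.2) and the last two inequalities yield

$$h(u+v)\ge h(u+te)-t\,p(e-v/t)\ge h(u)+\langle u^*,v\rangle-\eta s.\qquad■$$

### 3.2. *Splitting an ε-subgradient*

**PROPOSITION 3.2.** Let $X$ be Asplund, let $f$ be Lipschitz around $x$, and let $g$ be lower semicontinuous around $x$ and finite at $x$. Let $\varepsilon\ge0$ and $\alpha,\beta>0$ satisfy $\alpha+\beta>\varepsilon$, and let $x^*\in\partial^F_\varepsilon(f+g)(x)$. Then for each $\delta>0$ there are $y,z\in x+\delta B$ and $u^*\in X^*$ such that

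$$|g(z)-g(x)|\le\delta,\qquad u^*\in\partial^F_\alpha f(y),\qquad x^*-u^*\in\partial^F_\beta g(z).$$

*Proof.* Choose $\eta>0$ with $3\eta\le\min\{\alpha,\beta\}$ and $\alpha+\beta-7\eta>\varepsilon$. Put

$$F:=f+(\alpha-3\eta)\|\cdot-x\|,\qquad G:=g-x^*+(\beta-3\eta)\|\cdot-x\|.$$

By the hypotheses, there are $\rho,L>0$ such that $F$ is $L$-Lipschitz on $x+2\rho B$, $G$ is lower semicontinuous on $C:=x+\rho B$, and

$$F(z)+G(z)\ge F(x)+G(x)+\eta\|z-x\|\qquad\text{for all }z\in C.\tag{3.3}$$

Define

$$h(u):=\inf_{z\in C}\big[F(z+u)+G(z)\big]\qquad(u\in\rho B).$$

By (3.3), $h(0)=F(x)+G(x)$. Hence $h$, an infimum of $L$-Lipschitz functions, is finite and $L$-Lipschitz.

Let $0<\kappa\le\rho$. Lemma 3.1, applied on the open ball of radius $\kappa$ about $0$, gives $u,s,u^*$ satisfying (3.1), with $\|u\|,s<\kappa$. Pick $z_0\in C$ such that, with $y_0:=z_0+u$,

$$F(y_0)+G(z_0)\le h(u)+\eta s.\tag{3.4}$$

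Since $F$ and $h$ are $L$-Lipschitz,

$$F(z_0)+G(z_0)\le F(x)+G(x)+(2L+\eta)\kappa.$$

Comparing this with (3.3), and then using the Lipschitz property of $F$ again, we get

$$\|z_0-x\|=O(\kappa),\qquad G(z_0)\le G(x)+O(\kappa),\tag{3.5}$$

with constants depending only on $L$ and $\eta$. In particular, for small $\kappa$ the balls $y_0+sB$ and $z_0+sB$ lie in $C$.

Let $v\in sB$. Test the infimum defining $h(u+v)$ at $z=z_0$ and at $z=z_0-v$. By (3.1) and (3.4),

$$\min\big\{F(y_0+v)+G(z_0),\ F(y_0)+G(z_0-v)\big\}\ge h(u+v)\ge F(y_0)+G(z_0)+\langle u^*,v\rangle-2\eta s.$$

This says that Lemma 2.1 applies to $F-u^*$ on $y_0+sB$ and to $G+u^*$ on $z_0+sB$. In view of (i), it provides points $y$ and $z$ in these respective balls with

$$u^*\in\partial^F_{3\eta}F(y),\qquad-u^*\in\partial^F_{3\eta}G(z),\qquad G(z)\le G(z_0)+\|u^*\|s.$$

By (i) and (ii), $u^*\in\partial^F_\alpha f(y)$ and $x^*-u^*\in\partial^F_\beta g(z)$.

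Finally, $\|u^*\|\le L+3\eta$ by (iii). So (3.5) shows that $y,z\to x$ and $\limsup G(z)\le G(x)$ as $\kappa\downarrow0$. Lower semicontinuity gives $G(z)\to G(x)$, and therefore $g(z)\to g(x)$. It remains to take $\kappa$ small enough. ■

### 3.3. *Passage to the limit*

**THEOREM 3.3.** Let $X$ be Asplund, let $f$ be Lipschitz around $x$, and let $g$ be lower semicontinuous around $x$ and finite at $x$. If $\varepsilon\ge0$, $\alpha,\beta>0$ and $\alpha+\beta>\varepsilon$, then

$$\hat\partial_\varepsilon(f+g)(x)\subset\hat\partial_\alpha f(x)+\hat\partial_\beta g(x).$$

In particular, taking $\alpha=\beta=\varepsilon$, (1.1) holds for every $\varepsilon>0$.

*Proof.* Let $x^*$ be the weak\* limit of $x_n^*\in\partial^F_\varepsilon(f+g)(x_n)$, where $x_n\xrightarrow{f+g}x$. Since $f$ is continuous at $x$, we have $x_n\xrightarrow{g}x$. For large $n$, Proposition 3.2 applies at $x_n$ with $\delta=1/n$. It gives

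$$y_n\xrightarrow{f}x,\qquad z_n\xrightarrow{g}x,\qquad u_n^*\in\partial^F_\alpha f(y_n),\qquad x_n^*-u_n^*\in\partial^F_\beta g(z_n).$$

By (iii), $\{u_n^*\}$ is bounded, so by Lemma 2.2 a subsequence converges weak\* to some $u^*$. Then $u^*\in\hat\partial_\alpha f(x)$ and $x^*-u^*\in\hat\partial_\beta g(x)$. ■

*Remark 3.4.* The printed proof in [4] passes to the limit in $x_n^*\in y_n^*+z_n^*+2\varepsilon B^*$, although the error term need not tend to zero. That issue does not arise above, because each $x_n^*$ is split exactly.

Letting the tolerances vary with $n$ gives the Lipschitz case of the sum rule of [3], and Proposition 2.9 of [4] for $\varepsilon>0$.

**COROLLARY 3.5.** Let $X,f,g,x$ be as in Theorem 3.3, and let $\varepsilon>0$. Then

$$\partial^{\text{K-M}}(f+g)(x)\subset\partial^{\text{K-M}}f(x)+\partial^{\text{K-M}}g(x),\qquad\hat\partial_\varepsilon g(x)=\partial^{\text{K-M}}g(x)+\varepsilon B^*.$$

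*Proof.* For the first formula, repeat the preceding proof with $x_n^*\in\partial^F_{\varepsilon_n}(f+g)(x_n)$, where $\varepsilon_n\downarrow0$, and with $\alpha=\beta=\varepsilon_n+1/n$ at step $n$.

For the inclusion $\subset$ in the second formula, repeat it with $f=0$, $\alpha=\varepsilon$ and $\beta=1/n$. By (iii) each $u_n^*$ lies in $\varepsilon B^*$, and hence so does $u^*$.

Conversely, let $x^*$ be the weak\* limit of $x_n^*\in\partial^F_{\varepsilon_n}g(x_n)$, where $x_n\xrightarrow{g}x$ and $\varepsilon_n\downarrow0$, and let $b^*\in B^*$. By (i) and (ii), $x_n^*+(\varepsilon-\varepsilon_n)b^*\in\partial^F_\varepsilon g(x_n)$ for large $n$. Thus $x^*+\varepsilon b^*\in\hat\partial_\varepsilon g(x)$. ■

*Remark 3.6.* The tolerances $\alpha,\beta$ in Proposition 3.2 are positive. We have not reproved the version of the fuzzy sum rule with exact Fréchet subgradients [6], and (1.1) does not need it.
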